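# Uncomputable Limits of the Alternating LMI Method for the Biaffine Matrix Inequality Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The alternating Linear Matrix Inequality (LMI) method seeks a feasible point of a Biaffine Matrix Inequality (BMI) by minimizing the largest eigenvalue over two blocks of variables in turn. This paper studies the value at which the method settles as its stopping tolerance tends to zero, for rational data on a box and exactly solved subproblems. With two variables in each block, there is one fixed problem for which it is undecidable, given the starting point, whether a feasible point is ever found. With three variables in each block, there is one fixed problem on which, from an open set of starting points, the method converges more slowly than every computable rate. From the rational points of that set, its limit is a noncomputable number. Both problems may be taken diagonal with a single product term, or else convex. When ties are broken by least norm, these are the smallest block sizes at which undecidability and a noncomputable limit, respectively, can occur.

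**Key words:** Alternating minimization, bilinear matrix inequalities, stopping rules, undecidability

## 1. Introduction

This paper concerns the first of the local algorithms that Goh, Safonov and Papavassilopoulos [8] use in their branch and bound method for the BMI problem. Let $F_{i,j}$ be rational symmetric $m\times m$ matrices, and let $X\subset\mathbf R^{n_x}$ and $Y\subset\mathbf R^{n_y}$ be compact boxes with rational vertices. With $x_0=y_0=1$, put

$$F(x,y):=\sum_{i=0}^{n_x}\sum_{j=0}^{n_y}x_iy_jF_{i,j},\qquad \Lambda(x,y):=\bar\lambda\{F(x,y)\},$$

where $\bar\lambda$ denotes the largest eigenvalue. A point is *feasible* if $\Lambda(x,y)<0$.

**ALGORITHM 1. Alternating LMI method [8].** Given $\epsilon>0$ and $(x^{(0)},y^{(0)})\in X\times Y$, compute for $k=1,2,\dots$

- R1. $x^{(k)}:=\arg\min_{x\in X}\Lambda(x,y^{(k-1)})$.
- R2. $y^{(k)}:=\arg\min_{y\in Y}\Lambda(x^{(k)},y)$.

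Write $\Lambda_k:=\Lambda(x^{(k)},y^{(k)})$, and stop as soon as $\Lambda_{k-1}-\Lambda_k<\epsilon$.

Throughout, both steps are exact, and ties are broken by least Euclidean norm. The examples below do not depend on the tie-breaking rule.

As $\epsilon\searrow0$, the value returned decreases to a number $L$, the *limit value* of the run. If some decrement $\Lambda_{k-1}-\Lambda_k$ vanishes, then $L=\Lambda_k$ for the first such $k$. Otherwise the run is called *infinite*, and $L=\lim_k\Lambda_k$. A feasible point is returned for some tolerance if and only if $L<0$.

It is proved in [8] that branch and bound approximates the global minimum to any accuracy in finitely many iterations. An example in the same paper shows that Algorithm 1 can stall away from every local minimum. One might still hope for a rate of convergence to $L$, a stopping rule which guarantees a value near $L$, or a test which separates a true stall from a long plateau. The contribution of this paper is to show that none of these exists in general, and to determine how the computability of $L$ depends on $n:=\min\{n_x,n_y\}$. For rational starting points:

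- If $n=1$, then $L$ is algebraic and can be calculated exactly from the data (Theorem 7).
- If $n=2$, then $L$ is always a computable number (Theorem 7). However, no algorithm approximates it from the data, even for one fixed problem with $n_x=n_y=2$ (Theorem 4).
- If $n_x=n_y=3$, then $L$ can be noncomputable, and convergence can be slower than every computable rate (Theorem 5).

The examples may be taken of either of two types.

- *Type A.* All the matrices are diagonal, and $x_1y_1$ is the only product of variables.
- *Type B.* There are no products, and $F$ is block diagonal with blocks of order at most two. In particular, $\Lambda$ is convex.

With one more variable in each block, linear programs suffice (Corollary 6).

## 2. Robust Control Motivation

Robust synthesis asks for a controller together with a multiplier, and the search for either is convex once the other is fixed. Alternation, as in the $D$–$K$ iteration [7], is therefore a standard design procedure. When progress becomes small, the designer must decide whether further iterations could still meet the specification. The results below show that no general algorithm can make this decision from the BMI data. The examples are not claimed to arise from a particular plant.

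## 3. Preliminaries

A real number is *computable* if some algorithm produces rational approximations to it of any requested accuracy. A *computable rate* is a computable, nonincreasing sequence of positive rationals $r_k$ tending to zero.

A *register machine* has a finite set $Q$ of states, an initial state $q_0$ and a halting state $q_h$. It also has multipliers $c_q\in\{1,2,3,\frac12,\frac13\}$ and a transition function $\nu$. One move is

$$(q,A)\mapsto\big(\nu(q,A\bmod 6),\;c_qA\big).\tag{1}$$

By convention, $c_{q_h}=1$ and $\nu(q_h,\cdot)=q_0$. Put $A(e):=2^{2^e}$.

**PROPOSITION 1** (Minsky [12]). *For every partial recursive function $f$ there is a register machine with the following property. Started at $(q_0,A(e))$, it reaches $q_h$ if and only if $f(e)$ is defined, and it first does so with $A=A(f(e))$. Until then, $A$ is a positive integer.*

This is Minsky's two-counter theorem, with the counters stored as the exponents of 2 and 3 in $A$.

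A move will be divided into steps which never inspect $A$. The *modes* are the pairs $(q,\rho)\in Q\times\{0,\dots,6\}$, together with an entry mode $*$. A *configuration* consists of a mode and two nonnegative integers $a,b$. Put

$$d(q,0):=\lfloor c_q\rfloor-2,\qquad d(q,\rho):=\lfloor c_q(\rho+1)\rfloor-\lfloor c_q\rho\rfloor-1\quad(1\le\rho\le6).$$

There are two kinds of step.

- *Count.* If $b\ge1$ in mode $(q,\rho)$, replace $(a,b)$ by $(a+d(q,\rho),\,b-1)$. Replace $\rho$ by $\rho+1$, or by $1$ if $\rho=6$.
- *Load.* If $b=0$, replace $(a,b)$ by $(a+1,\,a+1)$. The mode $(q,\rho)$ becomes $(\nu(q,\rho\bmod6),0)$, and the mode $*$ becomes $(q_0,0)$.

**LEMMA 2.** *Suppose that $6c_q$, $A$ and $c_qA$ are positive integers. Then $A+1$ steps take $((q,0),A,A)$ to $((\nu(q,A\bmod 6),0),\,c_qA,\,c_qA)$. During these steps, $a\ge\min\{A,c_qA\}-1$.*

*Proof.* The differences $\lfloor c_q(l+1)\rfloor-\lfloor c_ql\rfloor$ have period 6 in $l$. Hence after $l$ count steps, $1\le l\le A$,

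$$a=A+\lfloor c_ql\rfloor-l-1,\qquad b=A-l,\qquad \rho\equiv l\pmod 6.$$

At $l=A$ a load step gives the stated configuration. If $c_q\ge1$, the displayed value of $a$ is at least $A-1$. If $c_q<1$, it is nonincreasing in $l$ and ends at $c_qA-1$. ∎

## 4. Alternating LMIs with Prescribed Iterates

### 4.1. Switching Systems

Let $n\in\{2,3\}$, and write $z\in\mathbf R^n$ as $(u,v)$ or $(u,v,t)$. The *height* is $h(z):=u$ if $n=2$, and $h(z):=t$ if $n=3$. For integers $j\ge2$, define the sectors

$$S_j:=\{z:\ 0<u\le1,\ |v/u-j|\le\tfrac14\}.$$

For $n=2$ only, define also $S_0:=\{(u,0):-1\le u<0\}$.

A *switching system* consists of finitely many of these sets, each with a map $T_j:z\mapsto z'$ of one of the forms

$$u'=\kappa_ju,\qquad v'=\alpha_ju'+\beta_j(v-ju),\tag{2}$$

$$u'=u/4,\qquad v'=\alpha_ju'+(u/4)^2,\tag{3}$$

with rational coefficients. If $n=3$, then also $t'=t-u$. It is required that

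$$h(T_jz)\le h(z)-|u|/2\qquad(z\in S_j).\tag{4}$$

For $n=3$ this is automatic.

**LEMMA 3.** *For every switching system there is a function $\Lambda$ of Type A, and one of Type B, with $n_x=n_y=n$ and $\Lambda(x,y)=\Lambda(y,x)$, such that the following holds. For each index $j$ of the system and each $z\in S_j$, the point $T_jz$ is the unique minimizer of $\Lambda(\cdot,z)$ on $\mathbf R^n$, and*

$$|\Lambda(T_jz,z)-h(z)|\le|u|/8.\tag{5}$$

*Proof.* The construction uses linear functions $g_j$ to select the sector and penalties $P_j$ to select the next point.

Let $J$ be the largest index. Put $g_j(z):=2jv-j^2u$ for $j\ge2$, and $g_0(z):=-(J^2+1)u$. Then

$$g_j(z)-g_l(z)\ge|u|/2\qquad(z\in S_j,\ l\ne j).\tag{6}$$

For $j,l\ge2$, the difference equals $u[(v/u-l)^2-(v/u-j)^2]\ge u(\frac9{16}-\frac1{16})$. On $S_j$ with $j\ge2$, one has $g_j\ge3u$ and $g_0<0$. On $S_0$, one has $g_0=(J^2+1)|u|$ and $g_l\le J^2|u|$. This proves (6).

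For arbitrary $z',z\in\mathbf R^n$, put $\omega:=v'-\alpha_ju'$ and

$$P_j(z',z):=|u'-\kappa_ju|+|t'-t+u|+R_j.$$

The middle term is omitted if $n=2$. For a map (2), let $R_j:=|\omega-\beta_j(v-ju)|$. For a map (3), let $\kappa_j:=\frac14$ and

$$R_j:=|\omega-uu'/4|\quad\text{(Type A)},$$

$$R_j:=\omega+3\max\left\{0,\ \bar\lambda\begin{bmatrix}-\omega&u/4\\u/4&-1\end{bmatrix}\right\}\quad\text{(Type B)}.$$

For $z\in S_j$, the unique minimizer of $P_j(\cdot,z)$ is $T_jz$. Only the last case needs comment. The eigenvalue there is convex in $\omega$ and is negative for $\omega>u^2/16$. At $\omega=u^2/16$ it vanishes and has derivative $-1/(1+u^2/16)$. Thus $R_j$ has slope at most $-1$ to the left of $u^2/16$, and slope $1$ to the right.

If $z\in S_j$ and $z'=T_jz$, the numbers $u,v,u',v',t'-t$ are all $O(|u|)$, and $|u|\le1$. Each $P_l$ is a locally Lipschitz function of these numbers which vanishes when they all do. Hence there is an integer $K\ge1$ such that, for all such pairs and all $l$,

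$$|g_l(z)|,\ |g_l(z')|,\ |P_l(z',z)|,\ |P_l(z,z')|\ \le\ K|u|.\tag{7}$$

Put $\delta_1:=1/(10K)$ and $\delta_2:=\delta_1/(4K)$, and define

$$G_l(z',z):=h(z)+\delta_1g_l(z)+\delta_2P_l(z',z),$$

$$\Lambda(x,y):=\max_l\,\max\{G_l(x,y),\,G_l(y,x)\}.\tag{8}$$

A sum of absolute values is a maximum over choices of signs. Adding a scalar to $\bar\lambda$ amounts to adding a multiple of the identity, and a maximum of largest eigenvalues is the largest eigenvalue of a direct sum. So $\Lambda$ is of the required type.

Let $z\in S_j$ and $z'=T_jz$. For $l\ne j$, (6) and (7) give

$$G_j(z',z)-G_l(z',z)\ge(\delta_1/2-2K\delta_2)|u|=0.$$

Since $(\delta_1+\delta_2)K\le\frac18$, (7) also gives $|G_j(z',z)-h(z)|\le|u|/8$. For every $l$, (4) and (7) give

$$G_l(z,z')\le h(z')+|u|/8\le h(z)-3|u|/8<G_j(z',z).$$

Therefore $\Lambda(z',z)=G_j(z',z)$, which proves (5). Finally, $\Lambda(\cdot,z)\ge G_j(\cdot,z)$ everywhere, and $z'$ is the unique minimizer of $G_j(\cdot,z)$. ∎

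Suppose that an orbit $z_0,z_1,\dots$ of the system lies in a cube $X=Y$. By symmetry, R1 and R2 each perform one step of the system. Thus $y^{(0)}=z_0$ gives $x^{(k)}=z_{2k-1}$ and $y^{(k)}=z_{2k}$, whatever $x^{(0)}$ may be. With $V_i:=\Lambda(z_{i+1},z_i)$,

$$\Lambda_k=V_{2k-1},\qquad |V_i-h(z_i)|\le|u_i|/8,\qquad \Lambda_0\ge V_0>V_1>\cdots.\tag{9}$$

The strict inequalities follow from uniqueness, since $z_{i+2}\ne z_i$ by (4).

### 4.2. Encoding a Register Machine

Number the modes by positive integers $\mu$, giving $*$ the number 1. For $\theta\in(\frac34,1)$, represent the configuration $(\mu,a,b)$ by

$$u=\theta\,4^{-a},\qquad v=u\,(2\mu+\theta\,4^{-b}).\tag{10}$$

This point lies in $S_{2\mu}$ if $b\ge1$, and in $S_{2\mu+1}$ if $b=0$. In either case let $\mu'$ be the next mode. A count step is performed by the map (2) with $\kappa_{2\mu}=4^{-d(q,\rho)}$, $\alpha_{2\mu}=2\mu'$ and $\beta_{2\mu}=4\kappa_{2\mu}$. A load step is performed by the map (3) with $\alpha_{2\mu+1}=2\mu'$. Both statements follow by substitution in (10), and neither map changes $\theta$.

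The map (3) does not depend on $v$. Consequently, every point of the open polygon

$$O(A):=\{(u,v):\ \tfrac34<4^{A-1}u<1,\ |v/u-3|<\tfrac14\}$$

is sent to the representative of $((q_0,0),A,A)$ with $\theta=4^{A-1}u$. By Lemma 2, its orbit then follows the register machine from $(q_0,A)$.

## 5. Lower Bounds for Algorithm 1

### 5.1. Two Variables in Each Block

Let $H\subset\mathbf N$ be the halting set, which is recursively enumerable and undecidable.

**THEOREM 4.** *There is a fixed problem of Type A, and one of Type B, with $n_x=n_y=2$ and global minimum $-1$, such that the following holds for every $e\in\mathbf N$, $x^{(0)}\in X$ and $y^{(0)}\in O(A(e))\subset Y$.*

1. *If $e\in H$, then $L=-1$, and this value is reached in finitely many iterations.*
2. *If $e\notin H$, then $\Lambda_k>0$ for all $k$, and $L=0$.*

*In particular, no algorithm takes a rational starting point and decides whether $L<0$, or finds $L$ with error less than $\frac12$.*

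*Proof.* Apply Proposition 1 to a function with domain $H$, and multiply every $c_q$ by 13. Since $13\equiv1\pmod6$, the sequence of states in (1) is unchanged, and Lemma 2 still applies. Now $c_q\ge13/3$, so $d(q,\rho)\ge2$. Every map of Section 4.2 therefore has $0<u'\le u/4$ and satisfies (4).

Make two changes to this system. On the count sector of the mode $(q_h,0)$, use the map $(u,v)\mapsto(-u,0)$. Also add $S_0$, with the map $(u,0)\mapsto(2u,0)$. Both maps have the form (2) and satisfy (4).

Take $\Lambda$ from Lemma 3 and $X=Y=[-J-1,J+1]^2$, where $J$ is the largest sector index. This square contains all the orbits considered. The required objective is

$$\tilde\Lambda:=\max\{2\Lambda,-1\},$$

which is of the same type as $\Lambda$. A subproblem with $2V_i>-1$ has the same unique minimizer for $\tilde\Lambda$ as for $\Lambda$. The first subproblem with $2V_i\le-1$ attains the value $-1$.

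If $e\notin H$, the orbit is infinite, with $u_i>0$ and $u_i\to0$. By (9), the values $2V_i$ are positive and decrease strictly to zero.

If $e\in H$, the orbit reaches a point $(-\theta4^{-a},0)$ and then doubles until it reaches $(-\theta,0)$. There (9) gives $V_i\le-\frac78\theta<-\frac12$. The values of $\tilde\Lambda$ thus decrease strictly until they equal $-1$. As $H$ is nonempty, $-1$ is the global minimum.

The last assertion follows because a rational point of $O(A(e))$ can be computed from $e$. ∎

Hence no computable choice of $\epsilon>0$, as a function of the starting point, makes Algorithm 1 return a feasible point whenever some tolerance would. Likewise, no computable function bounds the length of the plateau that precedes a successful descent.

### 5.2. Three Variables in Each Block

The third coordinate allows $u$ to grow as well as shrink. The method can then make appreciable progress at unpredictable times, infinitely often.

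**THEOREM 5.** *There is a fixed problem of Type A, and one of Type B, with $n_x=n_y=3$, and a nonempty open set $O\subset Y$, such that the following holds. For every $x^{(0)}\in X$ and $y^{(0)}\in O$, all subproblems of the run have unique solutions, and for every computable rate $(r_k)$,*

$$\Lambda_k-L\ge r_k\quad\text{for all sufficiently large }k.\tag{11}$$

*If $y^{(0)}\in O$ is rational, then $L$ is not computable.*

*Proof.* Let $\varphi_0,\varphi_1,\dots$ be a standard list of the partial recursive functions, and put $\langle p,N\rangle:=2^{p+1}(2N+1)$. Build a sequence $e_0,e_1,\dots$ in stages $s=0,1,\dots$. At stage $s$, first append $2s+1$. Then append each unlisted $\langle p,N\rangle$ with $p,N\le s$ for which $\varphi_p(N)$ is computed within $s$ steps and is at most $s$. The sequence is computable and has no repetitions. Moreover,

$$\varphi_p(N)\text{ defined}\ \Longrightarrow\ \langle p,N\rangle=e_l\ \text{ for some }l>\varphi_p(N).\tag{12}$$

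The function $f(e_l):=e_{l+1}$ is partial recursive. Take its register machine, recalling that $q_h$ leads back to $q_0$. Started at $(q_0,A(e_0))$, the machine passes in turn through all the pairs $(q_0,A(e_l))$. Its register is therefore unbounded. Since the machine is deterministic, no pair $(q,A)$ occurs twice.

Use the system of Section 4.2 with $n=3$, and let $O:=O(A(e_0))\times(0,1)$. By Lemma 2, the move from $(q,A)$ takes $A+1$ steps, each with $u\le4^{1-A/3}$. Hence every orbit starting in $O$ satisfies

$$\sum_{i\ge0}u_i\le1+|Q|\sum_{A\ge1}(A+1)4^{1-A/3}<\infty.$$

All these orbits therefore lie in one cube $X=Y$ with integer vertices. Take $\Lambda$ from Lemma 3. Since $t_{i+1}=t_i-u_i$, (9) gives $L=t_0-\sum_iu_i$ and

$$\Lambda_k-L\ \ge\ \tfrac78\sum_{i\ge2k-1}u_i.\tag{13}$$

For each $l$ there is an index $i\ge l$ with $u_i=\theta4^{-A(e_l)}$. As $\frac78\theta>\frac12$, (13) implies

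$$\Lambda_k-L\ge\tfrac12\,4^{-A(e_l)}\qquad(l\ge2k-1).\tag{14}$$

Given a computable rate, put $w_N:=\frac124^{-A(N^2)}$, and let $g(N)$ be the least $k$ with $r_k\le w_{N+1}$. Then $g$ is computable, nondecreasing and unbounded. Write $2g=\varphi_p$. For all large $N$ one has $\langle p,N\rangle\le N^2$, so (12) supplies an index $l>2g(N)$ with $e_l\le N^2$. If $g(N-1)\le k<g(N)$, then (14) gives

$$\Lambda_k-L\ge w_N\ge r_k.$$

These intervals cover all large $k$, which proves (11).

Finally, suppose that $y^{(0)}$ is rational and $L$ is computable. The values $\Lambda_k$, $k\ge1$, can be computed. So can rationals $r_k'$ with $0<r_k'-(\Lambda_k-L)<1/k$. Then $r_k:=\min_{1\le l\le k}r_l'$ is a computable rate exceeding $\Lambda_k-L$ for every $k$, contrary to (11). ∎

With tolerance $\epsilon=1/N$, Algorithm 1 stops within $CN$ iterations, for an integer $C$ independent of $N$. Apply (11) to the rate $r_{\lceil k/C\rceil}$. It follows that, for every computable rate, the value returned exceeds $L$ by at least $r_N$ for all large $N$.

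### 5.3. Linear Programs

**COROLLARY 6.** *Theorems 4 and 5 hold for diagonal $F$ without products, with $n_x=n_y=3$ and $n_x=n_y=4$ respectively. Each starting point $y^{(0)}$ receives an additional coordinate equal to $u^2$.*

*Proof.* Add a coordinate $w$, restrict the sectors to $w=u^2$, and extend each map by $w'=\kappa_j^2w$. This preserves the relation $w=u^2$. Add $|w'-\kappa_j^2w|$ to $P_j$, and use $R_j:=|\omega-w/16|$ for the maps (3). Since $w$ and $w'$ are $O(|u|)$, the proof of Lemma 3 is unchanged, and (8) is now a maximum of affine functions. The proofs of both theorems apply on a sufficiently large cube. ∎

## 6. Problems with a Small Block

Call a set or function *definable* if it is semialgebraic and can be described by polynomials with rational coefficients. Three standard facts are used [2].

- First-order formulas in definable objects describe definable objects, effectively.
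- Finitely many definable sets and functions admit an effectively computable cylindrical decomposition into definable cells. Each set is a union of cells, and each function is continuous and of constant sign on each cell of its domain.
- A positive semialgebraic function of $u$ is asymptotic to $cu^\alpha$ as $u\searrow0$, with $c>0$ and $\alpha$ rational.

**THEOREM 7.** *Let the data and the starting point be rational, let ties be broken by least norm, and let $n=\min\{n_x,n_y\}$.*

1. *If $n=1$, then $L$ is algebraic, and an algorithm calculates it exactly from the data and the starting point.*
2. *If $n=2$, then $L$ is algebraic or $\Lambda_k-L=O(k^{-\sigma})$ for some $\sigma>0$. In either case $L$ is computable.*

*Proof.* Let $\xi(y)$ and $\eta(x)$ be the minimizers chosen in R1 and R2. Both are definable. If $n_y=n$, put

$$T:=\eta\circ\xi,\qquad \psi(y):=\Lambda(\xi(y),Ty),\qquad z_k:=y^{(k-1)}.$$

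Otherwise put $T:=\xi\circ\eta$, $\psi(x):=\Lambda(x,\eta(x))$ and $z_k:=x^{(k)}$. In both cases $z_{k+1}=Tz_k$ and $\psi(z_k)=\Lambda_k$ for $k\ge1$. All these quantities are algebraic and can be calculated exactly. In particular, $L$ is algebraic if some decrement vanishes.

Identify $z$ with the point $(t,z)=(\psi(z),z)$ on the graph of $\psi$. Decompose this graph cylindrically, with $t$ as first coordinate, so that $D:=\psi-\psi\circ T$ is continuous and of constant sign on each cell. The $t$-axis is cut at a finite set $E$ of algebraic numbers. The graph is bounded and has dimension at most $n\le2$. Thus a cell over an interval $I$ of $\mathbf R\setminus E$ is definably homeomorphic, with $t$ preserved, to $I$ or to $I\times(0,1)$.

In an infinite run, $D(z_k)>0$ and $D(z_k)\to0$. Therefore:

(∗) *An infinite run visits any compact subset of a cell only finitely often.*

*Part 1.* Here every cell over $I$ is homeomorphic to $I$. By (∗), an infinite run has $L\in E$.

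Let $e\in E$, and let $I$ be the interval immediately to its right. Label a point $z$ over $I$ with the cell containing $Tz$ if $e<\psi(Tz)<\psi(z)$, and with "exit" otherwise. On each cell the label is a definable function of $t$. So one can compute $\tau_e>0$, with $e+\tau_e\in I$, such that every cell has a constant label over $(e,e+\tau_e)$. These labels form a finite directed graph in which each cell has one successor.

Now follow the run exactly. If a decrement vanishes, output the current value. If $\Lambda_k\in(e,e+\tau_e)$ and the path from the cell of $z_k$ never reaches "exit", output $e$. The latter output is correct, since the run is then infinite and stays over $(e,e+\tau_e)$, while $L\in E$. One of the two events occurs, because an infinite run eventually stays over $(L,L+\tau_L)$ and never exits.

*Part 2.* Suppose that $L$ is transcendental. Then the run is infinite, and $L$ lies in an interval $I$ of $\mathbf R\setminus E$. Put $U_\tau:=(L-\tau,L+\tau)\times(0,\tau)$. A nonzero rational polynomial in $(t,u)$ has the form $u^i(p(t)+O(u))$ with $p(L)\ne0$, so it has constant sign on some $U_\tau$. Consequently:

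(∗∗) *Every definable subset of the plane contains some $U_\tau$ or is disjoint from some $U_\tau$.*

By (∗), for large $k$ the point $z_k$ lies in a two-dimensional cell, with coordinates $(\Lambda_k,s_k)$, and $\min\{s_k,1-s_k\}\to0$. Call the halves $s<\frac12$ and $s>\frac12$ of such a cell its *ends*. Give each end the coordinates $t$ and $u=\min\{s,1-s\}$.

The part of one end that $T$ maps into another is definable. By (∗∗), for large $k$ the end containing $z_k$ determines the end containing $z_{k+1}$. The sequence of ends is thus eventually periodic, say with period $N$. A subsequence $z_{k_0+Nl}$ lies in a single end, and its coordinates satisfy

$$t_{l+1}=t_l-\Delta_1(t_l,u_l),\qquad u_{l+1}=u_l-\Delta_2(t_l,u_l).$$

Here $\Delta_1,\Delta_2$ are the definable functions given by $T^N$, set to zero wherever $T^N$ does not return to this end.

By (∗∗), both functions have constant sign on some $U_\tau$. Both are positive there, since $t_l$ decreases strictly and $0<u_l\to0$. Hence there are rationals $\alpha,\beta$ and an integer $C\ge2$ such that

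$$C^{-1}u^\alpha\le\Delta_1(t,u)\le Cu^\alpha,\qquad C^{-1}u^\beta\le\Delta_2(t,u)\le Cu^\beta\tag{15}$$

for $t=L$ and all small $u>0$. The set defined by (15) is definable, so by (∗∗) it contains some $U_\tau$. Thus (15) holds at $(t_l,u_l)$ for all large $l$.

Since $\Delta_1(t_l,u_l)\to0$ and $\Delta_2(t_l,u_l)<u_l$, one has $\alpha>0$ and $\beta\ge1$. If $\beta=1$, then $u_l$, and with it $t_l-L$, decays at least geometrically. If $\beta>1$, the mean value theorem shows that $u_{l+1}^{1-\beta}-u_l^{1-\beta}$ eventually lies between two positive constants. Then $t_l-t_{l+1}$ has exact order $l^{-\gamma}$, where $\gamma=\alpha/(\beta-1)$. These decrements are summable, so $\gamma>1$ and $t_l-L=O(l^{1-\gamma})$.

Monotonicity extends the estimate from the subsequence to all $\Lambda_k$. Fixing rational constants in that estimate gives an algorithm that approximates $L$. ∎

The algorithm in Part 2 depends on the run. Theorem 4 shows that it cannot be found effectively from the data.

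## 7. Discussion

### 7.1. Further Remarks on Algorithm 1

A small proximal term does not restore a rate. The penalties of Lemma 3 satisfy $P_j(z',z)-P_j(T_jz,z)\ge c\|z'-T_jz\|$ for a uniform $c>0$. Hence $\Lambda(\cdot,z)$ grows at least at the rate $c\delta_2$ away from its minimizer. On the box, $\tau\|x-x^{(k-1)}\|^2$ and $\tau\|y-y^{(k-1)}\|^2$ have Lipschitz constants $O(\tau)$. For all sufficiently small $\tau>0$, adding them to R1 and R2 leaves the runs of Theorem 5 unchanged. The rates of [1] for proximal alternation on semialgebraic functions assume a smooth coupling between the blocks, and that assumption therefore cannot simply be dropped.

The examples allow the starting point to be perturbed, but no robustness to errors in the data or the subproblems is claimed. The order $m$ is a constant which has not been optimized. The block sizes in Corollary 6 are not claimed to be optimal.

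### 7.2. Earlier Work

Stalling of alternating LMI methods is documented in [8, 9, 15]. Powell [13] gave cycling examples with three blocks, and Bolte and Pauwels [5] gave a smooth convex function on which two-block iterates fail to converge. Roughgarden and Wang [14] proved that predicting the outcome of the $k$-means method, an alternation with finitely many states, is PSPACE-complete.

The closest result known to the author is that of Boche, Pohl and Poor [4]. They show that block Gauss–Seidel iterations may lack an effective stopping rule for computable continuous functions that are convex in each variable. Their objectives are general computable functions. Here the objective is a single rational matrix function, possibly convex, and the undecidability arises from the iteration alone.

Several ingredients are classical. The multiplicative encoding of counters is due to Minsky [12]; see also Conway [6]. The simulation of machines by piecewise affine maps, and its use for stability questions, appear in [11, 3]. The representation of such maps through parametric optimization appears in [10], and the idea of a monotone computable sequence with a noncomputable limit is Specker's [16]. The new elements are the objective (8), whose two partial minimizations both advance the computation, the encoding (10), which achieves descent in the fewest variables, and the matching Theorem 7.

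## 8. A Simple Example

The mechanism of (8) can be seen in a diagonal problem of order four. On $[-\frac12,1]^2$, let

$$\Lambda(x,y):=\max\big\{\,y+\tfrac14|x-y+xy|,\ \ x+\tfrac14|y-x+xy|\,\big\}.$$

For fixed $y>0$, the first term has the unique minimizer $x=y/(1+y)$, with value $y$. At that point the second term equals $(x+y)/2<y$, so it is inactive.

Starting from $x^{(0)}=y^{(0)}=1$, the successive minimizers are therefore $\frac12,\frac13,\frac14,\dots$. Thus $\Lambda_k=1/(2k)$ for $k\ge1$, and $L=0$, although $\Lambda(-\frac12,-\frac12)=-\frac7{16}$. With $\epsilon=10^{-6}$, Algorithm 1 stops at $k=708$, more than $700\epsilon$ above its own limit value. Since the blocks are scalar, the algorithm of Theorem 7 detects this stall in finite time.

## 9. Summary and Conclusion

The global minimum of a BMI eigenvalue problem on a box can always be approximated to a prescribed accuracy [8]. The limit value of the alternating LMI method cannot. For rational data and starting points, exact subproblems and least-norm tie-breaking, that value can be calculated exactly when one block is scalar. With two variables in each block its sign is undecidable, and with three it can be a noncomputable number. Both failures already occur for diagonal problems with a single product, and for convex problems.
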